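# Matching Bounds on the Number of Sequential Field Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that prices a category of $n$ products must learn an $n\times n$ matrix of demand elasticities. We ask how many experiments it needs to estimate every entry to within $\epsilon$, when each experiment may be designed after seeing the earlier results. We assume that every row satisfies $\sum_j|a_{ij}/\epsilon|^p\le k$ for some $p\in[0,2]$. For $12\le k\le n^{1-\eta}$, failure probability between $n^{-1/\eta}$ and $1/2$, and Gaussian noise of any variance, we determine the optimal number up to factors that depend only on $\eta$. In this range, sequential design saves at most a constant factor. For example, if absolute row sums are at most $d$ and there is no noise, the answer is of order $(d/\epsilon)\log n$, compared with the guarantee $(d/\epsilon)^2\log n$ of Li et al. (2013). The main step is a lower bound for sequential experiments whose outcomes are observed exactly. The corresponding statement for a single product's demand is false.

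## 1 Introduction

Field experiments let a firm measure how demand responds to prices, but each experiment is costly. Li, Rusmevichientong, Simester, Tsitsiklis, and Zoumpoulis (2013) showed that the cost can be moderate even in a large category. At fixed accuracy and noise, $O(k\log n)$ randomized experiments suffice if each product is affected by at most $k$ prices, each by a bounded amount. If the total influence on each product is at most $d$, then $O(d^2\log n)$ suffice. For the sparse case they also proved a lower bound of order $k\log(n/k)/\log k$.

These results do not say how much a firm could gain by experimenting in sequence, using early results to decide which prices to vary next. The possible gain is large. If only one product's demand matters and it is measured exactly, sequential design reduces the dependence on $n$ under bounded influence from $\log n$ to $\log\log n$.

Our main result shows that this gain disappears when the firm must learn the whole matrix. Suppose each row satisfies $\sum_j|a_{ij}/\epsilon|^p\le k$, with $0<p\le2$ and $12\le k\le n$. We prove that every sequential procedure needs $\Omega(k+pk\log(n/k))$ experiments, even without noise.

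We combine this with an upper bound that improves the main theorem of Li et al. Together they give the optimal order for all $p\in[0,2]$ and all Gaussian noise levels, provided that $12\le k\le n^{1-\eta}$ and the failure probability is not smaller than an inverse polynomial in $n$. In that range, the correct dependence on $d$ is linear, and the correct order under sparsity at a fixed noise level is $k\log n/\log k$. Both are attained in polynomial time.

### 1.1 Related Work

Our question connects two literatures.

The first concerns recovering one vector from exact randomized measurements. Heinrich (1992) showed that $O((d/\epsilon)\log n)$ measurements suffice for a vector in an $\ell_1$ ball, by following a nonlinear estimate with a linear correction. Linear dependence on $d$ is therefore known for one row without noise, and we use the same two stages. Building on Indyk et al. (2011), sequential methods need only $O(k(\log k+\log\log n))$ measurements when $1\le p\le2$ (see Kunsch and Wnuk 2025, Equation (4)).

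Lower bounds have been harder to obtain. Heinrich's bounds allow sequential designs but do not grow with $n$. For designs fixed in advance, Kunsch et al. (2024) prove $\Omega(\sqrt{\log n})$ when $p=1$. Kunsch and Wnuk (2026) obtain sharp bounds for fixed designs when $p\ge2$, and identify both $p<2$ and sequential designs as remaining challenges.

Other lower bounds address different questions. Do Ba et al. (2010) treat fixed designs with error measured relative to the tail of the vector. Arias-Castro et al. (2013) allow sequential designs but rely on measurement noise. Amsel et al. (2026) and Musco and Ramesh (2026) study matrices with a known sparsity pattern. The expression $k+pk\log(n/k)$ appears in Chartrand and Staneva (2008) and Foucart et al. (2010), where one design must work for all vectors at once.

Our lower bound borrows the use of geometrically decreasing magnitudes from Do Ba et al. (2010), and a small Gaussian perturbation from Price and Woodruff (2013). Its main ingredients are a self-similar distribution of matrices and an application of Marton's (1986) coupling that removes the dependence of the design on the data.

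The second literature concerns sparse regression with noise. Chen et al. (2026) achieve optimal entrywise error in nearly linear time from $O(k\log n)$ samples. A logarithmic gain from a high signal-to-noise ratio is known for support recovery when the nonzero entries are bounded away from zero (Wang et al. 2010, Rahnama Rad 2011). Our polynomial-time procedure combines known tools: unequal power allocation (Fletcher et al. 2012), hard thresholding with a decreasing threshold (Ndaoud 2020), and hashing with medians (Charikar et al. 2004).

### 1.2 Overview

Section 2 describes the model. Section 3 states and interprets the bounds, and Section 4 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Demand and Noise

We use the demand model of Li et al. An experiment sets percentage price changes $\mathbf x\in[-\rho,\rho]^n$ and reveals the percentage changes in demand
$$\Delta\mathbf q=\mathbf A\mathbf x+\mathbf w.$$

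**Assumption 1 (Sub-Gaussian noise).** *The noise vectors are i.i.d. across experiments and independent of the firm's randomization. For some $c\ge0$, each coordinate satisfies $\mathbb E e^{tw_i}\le e^{c^2t^2/2}$ for all real $t$.*

Noise terms within one experiment may be dependent.

### 2.2 Structure

For $p\in[0,2]$ and a tolerance $\epsilon>0$, define
$$\mathcal A_p(k)=\Big\{\mathbf A\in\mathbb R^{n\times n}:\ \sum_j|a_{ij}/\epsilon|^p\le k\text{ for every }i\Big\},$$
with $0^0=0$. The case $p=0$ is sparsity, with no bound on the nonzero entries. The case $p=1$ is bounded influence, with $k=d/\epsilon$. The case $p=2$ bounds the quantity that appears in the main theorem of Li et al.

### 2.3 Designs and Accuracy

A design is *fixed* if all price changes are chosen, possibly at random, before any outcome is seen. It is *sequential* if each may also depend measurably on earlier outcomes. A procedure is *accurate* if
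$$\mathbf P\Big(\max_{i,j}|\hat a_{ij}-a_{ij}|\ge\epsilon\Big)\le\delta\qquad\text{for every }\mathbf A\in\mathcal A_p(k).$$
Throughout, $0<\delta\le1/2$, and the firm knows $p$, $k$, and $c$. We write
$$S=\frac{\rho^2\epsilon^2}{c^2},\qquad L=\log\frac{8n^2}{\delta},\qquad \Lambda=\log\big(2+\min\{kS,\ e^{1/p}\}\big),$$
with $1/0=\infty$ and $1/\infty=0$. Logarithms are natural. Implied constants are universal unless stated otherwise.

## 3 Estimating the Matrix A

### 3.1 Upper Bound

**Motivation:** When the estimator of Li et al. measures one elasticity, all other entries in the row act as noise. We first estimate the large entries and subtract their effect. What remains is measurement noise and the effect of the small entries. These correspond to the two terms in the minimum defining $\Lambda$.

**Theorem 1 (Sufficient number of experiments).** *Let $p\in[0,2]$ and $1\le k\le n$, and let Assumption 1 hold.*

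*(a) There is an accurate procedure with a fixed design of*
$$s=O\Big(k+\frac{kL}{\Lambda}+\frac LS\Big)$$
*experiments.*

*(b) If $\Lambda$ is replaced by $\min\{\Lambda,\sqrt k\}$, the procedure can be chosen to use a number of arithmetic operations polynomial in $n$, $s$, $L$, and $\log(2+\max|\Delta q_i|/(\rho\epsilon))$, where the maximum is over all observations.*

Appendix A contains the proof.

### 3.2 Lower Bounds

**Motivation:** An exact observation can carry unlimited information, so the capacity of the noise channel gives no bound when $c=0$. We must show that the small entries of the matrix hide the large ones, however the firm adapts its experiments.

**Theorem 2 (Necessary number of sequential experiments without noise).** *Let $p\in(0,2]$, $12\le k\le n$, and $\mathbf w=\mathbf 0$. If an accurate sequential procedure uses at most $s$ experiments, then*
$$s=\Omega\big(k+pk\log(n/k)\big).$$
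*This holds even if price changes are unrestricted.*

The proof, in Appendix B, has two parts. First, we construct a random matrix whose small entries, after rescaling, are distributed as the sum of two independent copies of the whole matrix. This forces any fixed design to reveal only $O(1/p)$ units of information about the large entries per number observed. Second, we confine the matrix to a small share of the columns. The entire sequential design then has a description that is short compared with the number of independent blocks in the matrix, so it can be tailored to only a few of them.

Accounting for noise gives the general bound, proved in Appendix C.

**Theorem 3 (Necessary number of sequential experiments with Gaussian noise).** *Let $p\in[0,2]$ and $12\le k\le n$, and let the noise terms be i.i.d. $\mathcal N(0,c^2)$ with $c\ge0$. If an accurate sequential procedure uses at most $s$ experiments, then*
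$$s=\Omega\Big(k+\frac{k\log(n/k)}{\Lambda}+\frac LS\Big).$$

### 3.3 Discussion

Theorems 1 and 3 match whenever $L$ and $\log(n/k)$ are comparable.

**Corollary 3.1 (Optimal number of experiments).** *Fix $\eta\in(0,1)$. Let $p\in[0,2]$, $12\le k\le n^{1-\eta}$, and $n^{-1/\eta}\le\delta\le1/2$, with noise as in Theorem 3. For both fixed and sequential designs, the least number of experiments of an accurate procedure is*
$$\Theta\Big(k+\frac{k\log n}{\log(2+\min\{kS,e^{1/p}\})}+\frac{\log n}{S}\Big),$$
*with constants depending only on $\eta$.*

Table 1 lists three special cases.

*Table 1: Order of the number of experiments, in the range of Corollary 3.1*

| Each row has | Sufficient in Li et al. | Necessary and sufficient |
|---|---|---|
| at most $k$ nonzero entries | $(kb^2/\epsilon^2+1/S)\log n$, for entries bounded by $b$ | $k+\frac{k\log n}{\log(2+kS)}+\frac{\log n}{S}$, for unrestricted entries |
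| $\ell_1$ norm at most $d$ | $(d^2/\epsilon^2+1/S)\log n$ | $(d/\epsilon+1/S)\log n$ |
| $\ell_2$ norm at most $r$ | $(r^2/\epsilon^2+1/S)\log n$ | $(r^2/\epsilon^2+1/S)\log n$ |

The guarantee of Li et al. is thus optimal when only Euclidean norms are known, and it can be improved under each of their two structural assumptions. By Theorem 1(b), the optimal order is attained in polynomial time whenever $\Lambda=O(\sqrt k)$. This includes every fixed $p>0$, and also $p=0$ at any fixed finite $S$.

## 4 Conclusion

In the range of Corollary 3.1, a firm that must learn a whole category loses only a constant factor by planning all of its experiments in advance. Our results concern orders of growth, and the constants in the proofs are too crude for budgeting. The bounds need not match when $k=n^{1-o(1)}$ or when $\delta$ is smaller than every inverse polynomial. We also have not shown that the optimal order is attainable in polynomial time when $\Lambda$ is much larger than $\sqrt k$.

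## A Proof of Theorem 1

Rescale so that $\epsilon=\rho=1$. The noise parameter becomes $\sigma=S^{-1/2}$. Unmarked vector norms are Euclidean. Put
$$R=\min\{kS,e^{1/p},e^L\},\qquad \tau^2=4k/R.$$
Then
$$\frac1{\log(2+R)}\le\frac1\Lambda+\frac1L,\qquad \tau^2\sqrt{1+R}\le8\Big(\frac{k}{\sqrt{1+R}}+\sigma^2\Big).\tag{1}$$
For the second inequality, use $1+R\le2R$ if $R\ge1$, and $\tau^2=4\sigma^2$ if $R<1$.

### A.1 Preliminaries

**Large and small entries.** Suppose $\sum_j|a_j|^p\le k$. Let $T$ index the $m$ entries of largest magnitude, where $m$ is the smaller of $\lceil ek\rceil$ and the dimension. For $p>0$, every other entry has magnitude at most $e^{-1/p}$, so $\|a_{T^c}\|^2\le ke^{1-2/p}\le ek/R$. For $p=0$, $a_{T^c}=0$. In both cases,
$$\|a_{T^c}\|^2+\sigma^2\le\tau^2.$$

Suppose price changes are independent, symmetric, and bounded by one. The small entries and the noise then together contribute independent errors $\xi_1,\dots,\xi_s$ that are sub-Gaussian with parameter $\tau$. The standard bound $\mathbb E e^{\xi_t^2/(4\tau^2)}\le\sqrt2$ and Markov's inequality give
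$$\mathbf P\big(\|\xi\|^2>\tau^2(2s+4z)\big)\le e^{-z}\qquad(z>0).\tag{2}$$

**Correction step.** Theorem 1 of Li et al. states the following. If the rows of an $n\times n$ matrix have norm at most $r$, then after $s$ experiments with i.i.d. uniform price changes, the averages of $3\Delta q_ix_j$ have maximum error at least $t$ with probability at most
$$2n^2\exp\{-st^2/(36(r^2+\sigma^2))\}.$$

Suppose a preliminary estimate $\tilde{\mathbf A}$ satisfies
$$\|\tilde a-a\|=O\big(\tau(1+R)^{1/4}\big)\tag{3}$$
in each row. Apply that theorem to $\mathbf A-\tilde{\mathbf A}$, using an independent batch of experiments and the responses $\Delta\mathbf q-\tilde{\mathbf A}\mathbf x$. By (1),
$$O\big(1+z(k/\sqrt{1+R}+\sigma^2)\big)\tag{4}$$
experiments reduce every error below $1/2$, except with probability $2n^2e^{-z}$. These experiments can be chosen in advance. The step also applies to a single row, by padding with zero rows.

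### A.2 Part (a)

Let $u=5+\frac18\log(1+R)$, $m'=\min\{2m,n\}$, and $s=\lceil2m'+4m'L/u\rceil$. Let $X$ be an $s\times n$ design with i.i.d. uniform entries on $[-1,1]$.

Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball 1986). Hence, for a unit vector $v$, the entries of $Xv$ are independent with densities at most one. The volume of a Euclidean ball gives
$$\mathbf P\big(\|Xv\|\le2e^{-u}\sqrt s\big)\le(9e^{-u})^s\le e^{-us/2}.$$
The $m'$-sparse unit vectors have an $(e^{-u}/\sqrt n)$-net of size at most $(3n^{3/2}e^u)^{m'}\le e^{m'(u+L)}$. Also $\|X\|_{\rm op}\le\sqrt{ns}$. A union bound shows that, except with probability $e^{-L}$,
$$\|Xv\|\ge e^{-u}\sqrt s\,\|v\|\quad\text{for all $m'$-sparse }v.$$

For each row $a$, the responses are $y=Xa_T+\xi$. Since $L\le us$, (2) gives $\|\xi\|^2\le6u\tau^2s$ for all rows, except with probability $ne^{-L}$. Let $\tilde a$ minimize $\|y-Xv\|$ over $m$-sparse $v$. Then $\|X(\tilde a-a_T)\|\le2\|\xi\|$, so
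$$\|\tilde a-a\|\le\tau+2e^u\sqrt{6u}\,\tau\le6e^{2u}\tau.$$
This is (3). Apply the correction step with $z=L$. The total failure probability is at most $(1+n+2n^2)e^{-L}\le\delta$, and (1) and (4) give the stated number of experiments. ∎

### A.3 Part (b)

**Lemma 1.** *Let $B\ge2$, and let $G$ be an integer with $1\le G\le B$ and $16^{G-1}\le1+R$. In any dimension at most $B$, there is a fixed design of*
$$O\big(k+(\min\{k,\ k/G+\log B\}+\sigma^2)\log B\big)$$
*experiments with the following property. For each vector $a$ with $\sum_j|a_j|^p\le k$, a polynomial-time estimator has all errors below $1/2$ with probability at least $1-1/B$.*

*Proof.* Draw weights $\theta_j$ independently and uniformly from $\{1,2^{-1},\dots,2^{1-G}\}$. Use price changes $X_{tj}\theta_j$, where $X$ has independent random signs. Then $y=Xv+\xi$, where $v_j=\theta_ja_j$ on $T$ and $v_j=0$ elsewhere. Put
$$\nu=\min\{m,\lceil6m/G+8\log B\rceil\},\qquad s=\lceil C(m+\nu\log B)\rceil,$$
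with $C$ a large constant. Each of the following events fails with probability at most $B^{-3}$.

(i) *Every interval $(2^{l-1},2^l]$, $l\in\mathbb Z$, contains at most $\nu$ of the $|v_j|$.* This is automatic if $\nu=m$. Otherwise each count is a sum of independent indicators with total mean at most $m/G\le\nu/6$, so it exceeds $\nu$ with probability at most $2^{-\nu}$ by the Chernoff bound. At most $mG\le B^2$ intervals can be occupied.

(ii) *We have $\|X_F^\top X_F/s-I\|_{\rm op}\le1/100$ for every $F\supseteq T$ with $|F\setminus T|\le2\nu$.* For a universal $C_0$, one such inequality fails with probability at most $2e^{-s/C_0}$ when $s\ge C_0|F|$ (Vershynin 2018, Theorem 4.6.1). There are at most $(B+1)^{2\nu}$ sets.

(iii) *We have $\|\xi\|^2\le3\tau^2s$.* This follows from (2), conditionally on the weights.

Assume all three events. Summing a geometric series in (i) gives
$$\sum_{j:|v_j|\le x}v_j^2\le\tfrac{16}{3}\nu x^2\qquad(x>0).\tag{5}$$

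Start from $v^0=0$ and $E_0=2\|y\|/\sqrt s+2\tau$. At step $t$, set
$$\omega=E_t/100+2\tau,\qquad z=v^t+X^\top(y-Xv^t)/s,\qquad E_{t+1}=6\omega.$$
Obtain $v^{t+1}$ by keeping the entries of $z$ whose magnitude exceeds $\omega/\sqrt\nu$.

We claim that $\|v^t-v\|\le E_t$ and that $v^t$ has at most $\nu$ nonzero entries outside $T$. For $t=0$ this follows from (ii) and (iii). If it holds at step $t$, the same two events give
$$\|(z-v)_{T\cup U}\|\le\omega\quad\text{whenever }|U|\le\nu.$$
Hence fewer than $\nu$ entries outside $T$ are kept. A discarded entry in $T$ satisfies either $|v_j|\le2|z_j-v_j|$ or $|v_j|\le2\omega/\sqrt\nu$. By (5),
$$\|v^{t+1}-v\|^2\le(4+64/3)\omega^2\le E_{t+1}^2,$$
which proves the claim.

Since $E_{t+1}=0.06E_t+12\tau$, we reach $E_t\le13\tau$ in $O(\log(2+E_0/\tau))$ steps, and $\tau\ge e^{-L/2}$. The estimate $\tilde a_j=v^t_j/\theta_j$ has Euclidean error at most $14\cdot2^{G-1}\tau$, which is (3). Apply the correction step with failure probability $B^{-3}$. Its cost is within the stated bound because $\sqrt{1+R}\ge G$. Finally, $4B^{-3}\le1/B$. ∎

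If $p>1$, then $\Lambda\le\log(2+e)$. Apply Lemma 1 to all rows, using one design with $G=1$ and $B=n/\delta$. This proves (b) in that case.

If $p\le1$, put
$$\ell=\min\{\sqrt k,L\},\qquad B=\lceil12ke^{2\ell}\rceil,\qquad G=1+\lfloor\min\{\log_{16}(1+R),\ell\}\rfloor.$$
Since $\log k\le\ell$, we have $\log B=O(\ell)$. Assign the products independently and uniformly to $B$ groups, and give all products in a group the same price change. Empty groups are ignored.

For each row, the vector of group sums still has budget $k$, because $|x+y|^p\le|x|^p+|y|^p$. Estimate it by Lemma 1, and estimate $a_{ij}$ by the value for its group. If the other members of that group sum to at least $1/2$ in magnitude, their absolute $p$th powers sum to at least $1/2$. By Markov's inequality, this has probability at most $2k/B$. The error in $a_{ij}$ is therefore at least one with probability at most $3k/B\le e^{-2\ell}/4$.

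Take entrywise medians over $r=\lceil L/\ell\rceil$ independent repetitions. An entry fails with probability at most $2^r(e^{-2\ell}/4)^{r/2}\le e^{-L}$, so the procedure is accurate. Since $\ell^2\le k$ and $G\le2\ell$, it uses $O(kL/G+\sigma^2L)$ experiments. By (1), $1/G=O(1/\Lambda+1/L+1/\sqrt k)$. ∎

## B Proof of Theorem 2

We write $H$ for entropy, $h$ for differential entropy, and $I$ for mutual information. Integer parts are taken coordinatewise. The $L^2$ norm of a random vector or matrix is the square root of its expected sum of squared entries.

### B.1 The Term $k$

This step also holds for $p=0$. The $n$ matrices $2\epsilon\,\mathbf e_i\mathbf e_1^\top$ belong to $\mathcal A_p(k)$, and no estimate has error below $\epsilon$ for two of them. Hence $s\ge1$, which suffices if $k<650$.

Otherwise let $m_0=\lfloor k/650\rfloor$. Place i.i.d. $\mathcal N(0,64\epsilon^2)$ entries in $m_0$ positions of the first row, and zeros elsewhere. Since $|x|^p\le1+x^2$, Markov's inequality puts this matrix in $\mathcal A_p(k)$ with probability at least $0.9$. An accurate procedure thus succeeds with probability at least $0.45$.

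Suppose $s\le m_0/2$. Given the outcomes and the firm's randomization, the entries are Gaussian with covariance $64\epsilon^2\Pi$, where $\Pi$ is an orthogonal projection of rank at least $m_0/2$. Some entry has conditional variance at least $32\epsilon^2$. It falls in any given interval of length $2\epsilon$ with probability at most $2/\sqrt{64\pi}<0.15$, a contradiction. Thus $s=\Omega(k)$.

### B.2 A Self-Similar Matrix

Put
$$\alpha=\min\{p,1\},\qquad m=\lfloor k/12\rfloor,\qquad D=\lfloor(n/m)^{1/4}\rfloor,\qquad N=mD.$$
We have $m\ge k/24$ and $\log(n/k)\le4\log(2D)$. In view of B.1, it suffices to prove $s=\Omega(\alpha m\log D)$, and we may assume
$$\alpha\log D\ge200.\tag{6}$$
Suppose, for a contradiction, that an accurate procedure uses at most
$$s=\lfloor\alpha m\log D/200\rfloor$$
experiments. By adding experiments, assume it uses exactly this many. Note that $m\le s\le N$. Set
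$$M=ns,\qquad\lambda=32^{1/\alpha},\qquad\gamma=D^{-2/\alpha}.$$

A *block* is the random vector
$$\sum_{l=0}^\infty\lambda^{-l}\sum_{r=1}^{2^l}\mathbf e_{j(l,r)}\in\mathbb R^D,\tag{7}$$
where the indices $j(l,r)$ are independent and uniform on $\{1,\dots,D\}$. Call $j(0,1)$ its *leader*. Since $\sum_l2^l\lambda^{-\alpha l}=16/15$, the entries sum to at most $16/15$, and so do their $\alpha$th powers. The leader's entry is at least one, and all other entries are at most $1/15$.

Let $V$ be an $n\times N$ matrix made of $nm$ independent blocks, $m$ in each row. Let $J$ be the list of their leaders, which is a function of $V$. Let $\Gamma$ be an independent $n\times N$ standard Gaussian matrix, and define
$$\mathbf A=3\epsilon\,[\,V+\gamma\Gamma\ \ \ \mathbf 0\,].$$

**The matrix is almost always in the class.** Every row of $\Gamma$ has squared norm at most $3N$, except with probability $ne^{-0.4N}\le16N^4e^{-0.4N}<0.1$. On this event,
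$$\sum_j|\gamma\Gamma_{ij}|^p\le D^{-2}\sum_j(1+\Gamma_{ij}^2)\le4m/D.$$
For $p\le1$, subadditivity gives $\sum_j|a_{ij}/\epsilon|^p\le3m(16/15+4/D)$. For $p>1$, Minkowski's inequality gives the bound $9m(16/15+2/\sqrt D)^2$. Both are at most $12m\le k$.

We can therefore fix the firm's randomization so that the resulting deterministic procedure fails on $\mathbf A$ with probability at most $0.6$.

**The observations.** Restrict the price vectors to their first $N$ coordinates and orthonormalize them in order, obtaining $u_1,\dots,u_s$. When a price vector lies in the span of the earlier $u_t$, choose any new orthogonal unit vector by a measurable rule. Let $U$ have columns $u_t$, and put
$$Y=\gamma^{-1}VU+W,\qquad W=\Gamma U.$$
The vector $u_t$ is a function of the first $t-1$ columns of $Y$, and the estimate is a function of $Y$. By rotational invariance, $\Gamma u_t$ is standard Gaussian given $V$ and those earlier columns. Hence
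$$\mathbb E\|W\|_F^2=M,\qquad h(Y\mid V)=\tfrac M2\log(2\pi e)>0.\tag{8}$$

**Accuracy reveals the leaders.** Guess each leader as the position of the largest estimated entry in its block. The guess is correct if the procedure succeeds and $|\gamma\Gamma_{ij}|\le1/8$ throughout that block, because
$$3(1-1/8)-1>3(1/15+1/8)+1.$$
By Chebyshev's inequality, each guess is wrong with probability at most $0.6+64\gamma^2D<3/4$. The leaders are independent, so Fano's inequality gives
$$I(J;Y)\ge nm\big(\tfrac14\log D-1\big).\tag{9}$$
The rest of the proof contradicts (9).

### B.3 Fixed Designs

**Lemma 2.** *For every deterministic linear map $\Phi:\mathbb R^{n\times N}\to\mathbb R^M$,*
$$I(J;\lfloor\Phi V\rfloor)\le M\log(8\lambda).$$

*Proof.* Write $V=V_0+V_1$, where $V_0$ consists of the terms with $l=0$ in (7). Then $V_0$ is determined by $J$, and $V_1$ is independent of $J$. In $\lambda V_1$, each block has $2^{l+1}$ terms of weight $\lambda^{-l}$ for every $l\ge0$. Thus $\lambda V_1$ has the law of $V+V^*$, where $V^*$ is an independent copy of $V$.

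Given a real number $z'$ and the integer $\lfloor z+z'\rfloor$, there are at most two possibilities for $\lfloor z\rfloor$. Conditioning on $V^*$ and on $J$, respectively, therefore gives
$$H(\lfloor\Phi V\rfloor)\le H(\lfloor\Phi(V+V^*)\rfloor)+M\log2,$$
$$H(\lfloor\Phi V_1\rfloor)\le H(\lfloor\Phi V\rfloor\mid J)+M\log2.$$
Given $\lfloor z\rfloor$, there are at most $2\lambda$ possibilities for $\lfloor\lambda z\rfloor$. Hence
$$H(\lfloor\Phi(V+V^*)\rfloor)=H(\lfloor\lambda\Phi V_1\rfloor)\le H(\lfloor\Phi V_1\rfloor)+M\log(2\lambda).$$
All these entropies are finite because $V$ is bounded. Adding the three inequalities proves the lemma. ∎

We also need to compare the integer parts of nearby vectors.

**Lemma 3.** *Let $Z,Z'$ be random vectors in $\mathbb R^M$, and let $F$ be a random element. If $Z-Z'-f(F)$ has $L^2$ norm at most $4\sqrt M$ for some function $f$, then*
$$H(\lfloor Z\rfloor\mid\lfloor Z'\rfloor,F)\le6M.$$

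*Proof.* The conditional entropy is at most $H(K)$, where $K=\lfloor Z\rfloor-\lfloor Z'\rfloor-\lfloor f(F)\rfloor$. By the Cauchy–Schwarz inequality, $\sum_i\mathbb E|K_i|\le4M+2M$. Comparing each coordinate with the distribution $2^{-|j|}/3$ on $\mathbb Z$ gives $H(K)\le M\log3+6M\log2\le6M$. ∎

### B.4 Sequential Designs

Lemma 2 does not apply directly, because $U$ depends on $V$. We remove this dependence in four steps.

**Step 1: Describe the design briefly.** By the usual volume bound, the unit operator-norm ball of $N\times s$ matrices contains a $(\gamma/2)$-net of size at most $(5/\gamma)^{Ns}$. Let $Q$ be the first net point within $\gamma/2$ of $U$. Using $\log(5/\gamma)\le3\alpha^{-1}\log D$ and $n\ge mD^4$, we obtain
$$H(Q)\le m^2D\log^2D\le nm\,D^{-3}\log^2D.\tag{10}$$
Since $\|V\|_F\le2\sqrt{nm}\le2\sqrt M$, we also have
$$\|\gamma^{-1}V(U-Q)\|_F\le\sqrt M.\tag{11}$$

**Step 2: Round the observations.** Since $J$ is a function of $V$,
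$$I(J;Y)\le I(J;\lfloor Y\rfloor)+I(V;Y\mid\lfloor Y\rfloor).$$
The last term equals
$$h(Y)-h(Y\mid V)-H(\lfloor Y\rfloor)+H(\lfloor Y\rfloor\mid V).$$
A distribution on a unit cube has nonpositive differential entropy, so $h(Y)\le H(\lfloor Y\rfloor)$. By (8), the displayed expression is therefore at most $H(\lfloor Y\rfloor\mid V)$.

By (8) and (11), $Y-\gamma^{-1}VQ$ has $L^2$ norm at most $2\sqrt M$. Lemma 3 gives $H(\lfloor Y\rfloor\mid V,Q)\le6M$. Consequently,
$$I(J;Y)\le I(J;\lfloor Y\rfloor)+H(Q)+6M.\tag{12}$$

**Step 3: Couple with a matrix independent of the design.** Round the entries of $V$ down to multiples of $\gamma/\sqrt D$, obtaining $\bar V$. This preserves the position of the largest entry in each block, and
$$\|V-\bar V\|_F\le\gamma\sqrt{nm}\le\gamma\sqrt M.\tag{13}$$
The $nm$ rounded blocks are independent. Each takes values in a set $\Sigma$ of size at most $(2\sqrt D/\gamma)^D\le\gamma^{-2D}$. By (6), $\log|\Sigma|\le D\log^2D$.

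Marton's inequality (Marton 1986) states that if $\mu$ is a product law on $\Sigma^t$ and $\mu'$ is any law on $\Sigma^t$, they have a coupling in which the expected number of unequal coordinates is at most $\sqrt{t\,\mathrm{KL}(\mu'\|\mu)}$.

For each value of $Q$, apply this with $\mu$ the law of $\bar V$ and $\mu'$ its conditional law given $Q$. On an enlarged probability space, we obtain a matrix $\bar V'$ with law $\mu$ that is independent of $Q$. By Jensen's inequality and (10), the expected number of blocks in which $\bar V$ and $\bar V'$ differ is at most
$$\sqrt{nm\,I(\bar V;Q)}\le\sqrt{nm\,H(Q)}\le nm\,D^{-3/2}\log D.$$

Using fresh randomness, draw $V'$ from the conditional law of $V$ given that its rounding equals $\bar V'$. Then $V'$ has the law of $V$ and is independent of $Q$. Let $J'$ be its list of leaders.

Let $\Delta$ record which rounded blocks differ, together with both of their values. Bounding its entropy block by block gives
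$$H(\Delta)\le nm\big(\log2+2D^{-1/2}\log^3D\big)\le nm.\tag{14}$$
Given $\Delta$, the difference $\bar V-\bar V'$ is known, and $J$ and $J'$ determine each other.

**Step 4: Compare the two sets of observations.** Put $Z=\gamma^{-1}V'Q$. Then
$$Y-Z-\gamma^{-1}(\bar V-\bar V')Q=W+\gamma^{-1}\big[V(U-Q)+(V-\bar V)Q-(V'-\bar V')Q\big].$$
The right side has $L^2$ norm at most $4\sqrt M$, by (8), (11), (13), and $\|Q\|_{\rm op}\le1$. Lemma 3 thus applies to $Y$ and $Z$ in either order, with $F=(Q,\Delta)$. In one direction,
$$H(\lfloor Y\rfloor)\le H(Q)+H(\Delta)+H(\lfloor Z\rfloor\mid Q)+6M.$$
In the other,
$$\begin{aligned}H(\lfloor Z\rfloor\mid J',Q)&\le H(\Delta)+H(\lfloor Z\rfloor\mid J,Q,\Delta)\\&\le H(\Delta)+H(\lfloor Y\rfloor\mid J)+6M.\end{aligned}$$
Together these give
$$I(J;\lfloor Y\rfloor)\le I(J';\lfloor Z\rfloor\mid Q)+H(Q)+2H(\Delta)+12M.$$

Because $V'$ is independent of $Q$, Lemma 2 bounds the first term on the right by $M\log(8\lambda)$. Combining this with (10), (12), and (14),
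$$I(J;Y)\le M(\log(8\lambda)+18)+4nm\le\frac{24ns}{\alpha}+4nm\le nm\,(0.12\log D+4).$$
Since $\log D\ge200$, this contradicts (9). ∎

## C Proof of Theorem 3

A firm with exact observations can add noise itself. Appendix B therefore gives $s=\Omega(k+pk\log(n/k))$ for every $p\in[0,2]$ and $c\ge0$. Since
$$\frac1\Lambda\le p+\frac1{\log(2+kS)},$$
it remains to prove two bounds for $c>0$.

**The term $L/S$.** Let $P_0$ be the law of the experimental record when $\mathbf A=0$, and let $P_i$ be its law when $\mathbf A=2\epsilon\,\mathbf e_i\mathbf e_1^\top$. The success events $E_0,\dots,E_n$ for these matrices are disjoint. Hence some $i\ge1$ has $P_0(E_i)\le\delta/n$, while $P_i(E_i)\ge1/2$. Each experiment adds at most $(2\epsilon\rho)^2/(2c^2)=2S$ to the relative entropy. The chain rule and data processing give
$$2sS\ge\mathrm{KL}(P_i\|P_0)\ge\tfrac12\log(n/\delta)-\log2=\Omega(L).$$

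**The term $k\log(n/k)/\log(2+kS)$.** Let $m=\lfloor k/12\rfloor$, and now put $D=\lfloor n/m\rfloor$. In each row take $m$ disjoint blocks of $D$ positions. Independently in each block, place one entry $\pm2\epsilon$ with uniform position and sign, and set all other entries to zero.

These matrices lie in $\mathcal A_p(k)$, and a successful estimate identifies the matrix. Fix the firm's randomization so that the success probability is at least $1/2$. By Fano's inequality, the outcomes carry information at least
$$\tfrac12nm\log(2D)-\log2\ge\tfrac14nm\log(2D)$$
about $\mathbf A$.

For a vertex $\mathbf x$ of $[-\rho,\rho]^n$, the coordinates of $\mathbf A\mathbf x$ are independent and sub-Gaussian with squared parameter $v=4m\epsilon^2\rho^2$. Thus $\mathbb E\exp(\|\mathbf A\mathbf x\|^2/(4v))\le2^{n/2}$. A convex function on the cube is maximized at one of the $2^n$ vertices, so Jensen's inequality yields
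$$\mathbb E\max_{\mathbf x\in[-\rho,\rho]^n}\|\mathbf A\mathbf x\|^2\le4v\log(2^{3n/2})\le17nm\epsilon^2\rho^2.$$
This bounds the expected signal power however the prices are chosen. Gaussian vectors maximize differential entropy at a given second moment, so each experiment adds at most $\frac n2\log(1+17mS)$ to the information. Therefore
$$s\ge\frac{m\log(2D)}{2\log(1+17mS)}=\Omega\Big(\frac{k\log(n/k)}{\log(2+kS)}\Big).\qquad∎$$
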